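# Sharp Kolmogorov Widths for ReLU Networks and Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many fixed features are needed so that every norm-bounded ReLU network, or every convex Lipschitz function, of $d$ variables is close to a linear combination of them. For networks, the answer was known in mean square but not in stronger norms. We adapt an observation from partition-based robustness certification: a neuron causes error only on the input parts that it cuts, and there the error is bounded by the diameter of the part. This leads to the exact order of the Kolmogorov widths in $L^q$, for all $2\le q<\infty$, all dimensions, and all integer powers of the ReLU. In the uniform norm, we determine the number of features within one logarithmic factor. For convex functions and ReLU networks, its exponent in $1/\epsilon$ is $\max\{2d/3,\,d-1\}$. The same argument gives the optimal exponent for recovering a one-layer network from linear measurements.

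## I. Introduction

Kernel machines, random feature models, and linear value function approximations all fix a set of features in advance and fit only the coefficients. The best error that $n$ features can guarantee over a class of targets is the *Kolmogorov width* of the class. Barron used this quantity to separate neural networks from fixed-feature methods [1].

For one-layer networks with activation $\mathrm{ReLU}^m$ and bounded weights, the width in $L^2$ has order $n^{-(2m+1)/(2d)}$ [2], [3]. These analyses rely on Hilbert space structure, and Siegel and Xu list widths in $L^q$, $q\neq2$, as an open problem [2]. When the neurons may adapt to the target, the optimal rate is the same in $L^2$ and $L^\infty$ [4]. We show that fixed features behave differently.

The same question arises for convex Lipschitz functions, whose width is known in $L^1$ [5]. The number of features needed for uniform error $\epsilon$ is called the *approximate rank*. Gopalan et al. showed that it is $\tilde\Theta(\epsilon^{-2/3})$ for $d=1$, and used this to build predictors that serve all convex losses at once [6]. For $d\ge2$, the best bounds we know are $\Omega(\epsilon^{-2d/3})$, from the $L^2$ result above, and $\tilde O(\epsilon^{1/3-d})$, from applying [6] on parallel lines.

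### A. Partition-Based Width Estimates

Our starting point is the work of Anderson, Ma, Li, and Sojoudi on robustness certification [7]. They partition the input set and relax the network on each part. The relaxation of a neuron is exact on parts that its hyperplane does not cut. On a cut part with preactivation bounds $l<0<u$, the error is at most $-ul/(u-l)$, which shrinks with the diameter.

The error of a piecewise linear fit is therefore both small and concentrated on few parts. We use this concentration twice. It allows the fine scales to be compressed into few features. It also allows a proposed feature space to be tested on thin slabs, where an $L^q$ error bound says much more than an $L^2$ bound.

Several other ingredients have precedents. Compressing each dyadic scale is classical [8] and is also the approach of [6]. Rates with two regimes occur for intersections of Sobolev classes [9], but those classes contain arbitrary sparse sums of bumps, whereas our lower bounds hold for single neurons. Bounding rank through a test kernel of small operator norm is a standard device in communication complexity [10], and our test functions are ridgelets [11]. The case $d=1$, $m=0$ of Theorem 1 is the width of $W^1_1$, whose order was settled by Malykhin [12].

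### B. Contributions

This paper establishes the following:

1. The exact order of the Kolmogorov widths in $L^q$, $2\le q<\infty$, of one-layer $\mathrm{ReLU}^m$ networks, norm-bounded ReLU networks of any depth, and convex Lipschitz functions;
2. The approximate rank of convex functions and of convex bodies in every dimension, within one logarithmic factor;
3. The exponent of the Gelfand widths of one-layer networks for $2\le q\le\infty$.

### C. Organization

Section II fixes notation and Section III states the problem. Section IV bounds the errors of partitioned approximations. Section V constructs feature spaces and proves that they are optimal. Section VI gives applications, and Section VII concludes.

## II. Notations

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|_q$ be the norm of $L^q(\mathcal X)$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. Fix an integer $m\ge0$. Put $\sigma(t)=t^m$ for $t>0$ and $\sigma(t)=0$ otherwise, and define
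$$\gamma=m-\frac{d-1}{2}.$$
Constants in $\lesssim$ and $\asymp$ depend only on $d$, $m$, $q$, and the function class.

Let $\delta_j=2^{-j}$, and let $\mathcal P_j$ be the partition of $\mathcal X$ into cubes of side $\delta_j$. The space $V_j$ consists of the functions that are polynomials of degree at most $m$ on each part, so $\dim V_j\asymp\delta_j^{-d}$. We write $P_j$ for the orthogonal projection onto $V_j$, and $D_j=P_j-P_{j-1}$. Rescaling an orthonormal polynomial basis of the unit cube to each part gives three standard facts.

- **(F1)** On each part, $P_j$ is an integral operator with kernel $O(\delta_j^{-d})$. Hence the $P_j$ are uniformly bounded on every $L^p$.
- **(F2)** Each $v\in V_j$ has a coefficient vector $y$ with $|y|_\infty\asymp\|v\|_\infty$ and $|y|=\delta_j^{-d/2}\|v\|_2$.
- **(F3)** For $v\in V_j$ and $1\le p\le r\le\infty$, we have $\|v\|_r\lesssim\delta_j^{d/r-d/p}\|v\|_p$, uniformly in $p$ and $r$.

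## III. Problem Statement

### A. Function Classes

Let $b_0=\sqrt d+1$ and $\Theta=\mathbb S^{d-1}\times[-b_0,b_0]$. For $h=(w,b)\in\Theta$, define the neuron $\sigma_h(x)=\sigma(w^\top x-b)$. We study four classes of functions on $\mathcal X$.

- $\mathcal N_m=\{\sigma_h:h\in\Theta\}$ is the set of single neurons.
- $\mathcal B_m$ consists of the finite sums $\sum_ia_i\sigma_{h_i}$ with $\sum_i|a_i|\le1$. Its closure is the unit ball of the variation space of [2].
- $\mathcal C$ consists of the convex $1$-Lipschitz functions.
- $\mathcal D$ consists of the scalar-output ReLU networks, of any depth and size, in which every row of every weight matrix has $\ell_1$-norm at most one.

For $\mathcal C$ and $\mathcal D$ we always take $m=1$.

### B. Widths and Approximate Rank

The *Kolmogorov width* of a class $\mathcal F$ is
$$\mathrm K_n(\mathcal F)_q=\inf_{\dim Z\le n}\ \sup_{f\in\mathcal F}\ \inf_{z\in Z}\|f-z\|_q,$$
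where $Z$ ranges over linear subspaces of $L^q$. The *approximate rank* $\operatorname{rank}_\epsilon(\mathcal F)$ is the least $n$ with $\mathrm K_n(\mathcal F)_\infty\le\epsilon$. The *Gelfand width* is
$$\mathrm G_n(\mathcal F)_q=\inf_{\lambda_1,\dots,\lambda_n}\sup\{\|f\|_q: f\in\mathcal F,\ \lambda_1(f)=\dots=\lambda_n(f)=0\},$$
where the $\lambda_i$ are linear functionals. Throughout, $2\le q\le\infty$.

## IV. Properties of Partitioned Approximations

This section isolates the property of partitions that drives our results and verifies it for all four classes.

### A. Errors on Individual Parts

For a cube $Q$, let $E_Q(f)$ be the distance in $L^\infty(Q)$ from $f$ to the polynomials of degree at most $m$. For $m=1$, this is half the gap between the closest parallel affine lower and upper bounds for $f$ on $Q$.

**Definition 1 (Thin kinks).** A class $\mathcal F$ has *thin kinks of order $m$* if, for all $f\in\mathcal F$ and $j\ge0$,
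$$\max_{Q\in\mathcal P_j}E_Q(f)\lesssim\delta_j^m,\qquad \sum_{Q\in\mathcal P_j}E_Q(f)\lesssim\delta_j^{m+1-d}.\tag{1}$$

**Proposition 1 (One-layer networks).** *The classes $\mathcal N_m$ and $\mathcal B_m$ have thin kinks of order $m$.*

*Proof.* Let $l$ and $u$ be the minimum and maximum of $w^\top x-b$ on $Q$. Unless $l<0<u$, the neuron is almost everywhere a polynomial on $Q$, and $E_Q(\sigma_h)=0$. If $l<0<u$, then $E_Q(\sigma_h)\le u^m\le(\sqrt d\,\delta_j)^m$.

The cut parts lie within distance $\sqrt d\,\delta_j$ of a hyperplane. Their total volume is $O(\delta_j)$, so there are $O(\delta_j^{1-d})$ of them. This proves (1) for $\mathcal N_m$. Since $E_Q$ is a seminorm, (1) extends to $\mathcal B_m$. ∎

A convex function may bend on every part, but its total error obeys the same bound.

**Proposition 2 (Convex functions and deep networks).** *The classes $\mathcal C$ and $\mathcal D$ have thin kinks of order one.*

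*Proof.* Let $f\in\mathcal C$. The first bound in (1) follows from the Lipschitz condition. For the second, extend $f$ to the convex $1$-Lipschitz function $x\mapsto\inf_{y\in\mathcal X}(f(y)+|x-y|)$ on $\mathbb R^d$.

Let $x_Q$ be the center of $Q$, and put $t=d\delta_j$. Subtracting a supporting affine function at $x_Q$ from $f$ leaves a convex function $g\ge0$ with $g(x_Q)=0$. The part $Q$ lies in the convex hull of the points $x_Q\pm te_i$, where the $e_i$ are the coordinate vectors. Hence
$$E_Q(f)\le\max_Qg\le\sum_{i=1}^d\big(f(x_Q+te_i)-2f(x_Q)+f(x_Q-te_i)\big).$$
Fix $i$. The centers lie on $\delta_j^{1-d}$ lines parallel to $e_i$, and on each line they form at most $d$ progressions of step $t$. Along a progression, the $i$th term telescopes to at most $2t$. Therefore $\sum_QE_Q(f)\le2d^3\delta_j^{2-d}$.

It remains to show that $\mathcal D\subseteq\mathcal C-\mathcal C$. The set $\mathcal C-\mathcal C$ is convex and symmetric, contains the coordinate functions, and is closed under adding constants. It is also closed under the ReLU, because $\mathrm{ReLU}(f_1-f_2)=\max\{f_1,f_2\}-f_2$. Induction on the layers gives the inclusion. ∎

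### B. Error over the Whole Partition

**Lemma 1 (Partition error).** *Let $\mathcal F$ have thin kinks of order $m$. For $f\in\mathcal F$, $j\ge0$, and $1\le p\le\infty$,*
$$\|f-P_jf\|_p+\|D_{j+1}f\|_p\lesssim\delta_j^{m+1/p}.\tag{2}$$

*Proof.* Since $P_j$ reproduces polynomials, (F1) gives $|f-P_jf|\lesssim E_Q(f)$ on $Q$. This bounds the first term for $p=\infty$. For finite $p$, (1) gives
$$\|f-P_jf\|_p\lesssim\Big(\delta_j^d\,\max_QE_Q(f)^{p-1}\sum_QE_Q(f)\Big)^{1/p}\lesssim\delta_j^{m+1/p}.$$
The second term is bounded by the triangle inequality. ∎

## V. Optimal Feature Spaces

Using $V_j$ itself as the feature space gives error $n^{-(m+1/q)/d}$. We first improve on this for $q>2$, and then prove a matching lower bound.

### A. Compressing the Fine Scales

We use two classical results. In both, $C$ is an absolute constant.

**Lemma 2 (Kashin [8], Garnaev and Gluskin [13]).** *For $1\le n\le N$, there is an $n$-dimensional subspace of $\mathbb R^N$ whose $|\cdot|_\infty$-distance from every $y\in\mathbb R^N$ is at most $C|y|\sqrt{\log(eN/n)/n}$.*

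**Lemma 3 (Pajor and Tomczak-Jaegermann [14]).** *Let $A\subset\mathbb R^N$ be bounded, convex, and symmetric, and let $\xi$ be a standard Gaussian vector. For every $n\ge1$, there is a subspace $M$ of codimension at most $n$ such that*
$$|a|\le Cn^{-1/2}\,\mathbb E\sup_{a'\in A}\xi^\top a'\quad\text{for all }a\in A\cap M.$$

**Proposition 3 (Low dimensions).** *If $\mathcal F$ has thin kinks of order $m$ and $d<2m+1$, then $\mathrm K_n(\mathcal F)_\infty\lesssim n^{-(2m+1)/(2d)}$ for all large $n$.*

*Proof.* Here $\gamma>0$ and $m\ge1$. By monotonicity, it suffices to take $n=2^{di}$ with $i\ge1$ and to use $O(n)$ features. For $1\le k\le i$, let $n_k=\lceil2^{-\gamma k}n\rceil$.

By (2) and (F2), the coefficient vector of $D_{i+k}f$ has Euclidean norm $O(\delta_{i+k}^\gamma)$. Lemma 2 gives a subspace $Z_k\subseteq V_{i+k}$ of dimension $n_k$, independent of $f$, whose uniform distance from $D_{i+k}f$ is
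$$\lesssim\delta_{i+k}^\gamma\sqrt{k/n_k}\le\delta_i^{m+1/2}\,2^{-\gamma k/2}\sqrt k .$$
These errors sum to $O(\delta_i^{m+1/2})$. Moreover, $\|f-P_{2i}f\|_\infty\lesssim\delta_i^{2m}\le\delta_i^{m+1/2}$. The space $V_i+\sum_kZ_k$ has dimension $O(n)$ and gives the claimed error. ∎

In higher dimensions we compress all scales together.

**Proposition 4 (Joint compression).** *Let $\mathcal F$ have thin kinks of order $m$. For $n,J\ge1$,*
$$\mathrm K_{n+\dim V_0}(\mathcal F)_q\lesssim\delta_J^{m+1/q}+\frac{\kappa}{\sqrt n}\sum_{j=1}^J\delta_j^\gamma,\tag{3}$$
*where $\kappa=1$ for $q<\infty$ and $\kappa=\sqrt J$ for $q=\infty$.*

*Proof.* Write $S=\sum_{j=1}^J\delta_j^\gamma$. Let $\{\phi_{jk}\}_k$ be an orthonormal basis of the range of $D_j$, and define
$$Uy=\sum_{j=1}^J\delta_j^{(\gamma+d)/2}\sum_ky_{jk}\phi_{jk}.$$
For $f\in\mathcal F$, we have $(P_J-P_0)f=Uy$ for some $y$. Since $2m+1-d=2\gamma$, (2) gives
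$$|y|^2=\sum_{j=1}^J\delta_j^{-\gamma-d}\|D_jf\|_2^2\lesssim S.$$

By (F1), $\sum_k\phi_{jk}(x)^2\lesssim\delta_j^{-d}$. For a standard Gaussian $\xi$, each value $(U\xi)(x)$ is therefore Gaussian with variance $O(S)$. Hence $\mathbb E\|U\xi\|_p\lesssim\sqrt{pS}$ for finite $p$. Applying (F3) with $p=J+1$ when $q=\infty$, we obtain $\mathbb E\|U\xi\|_q\lesssim\kappa\sqrt S$ in all cases.

Give $V_J$ the $L^q$ norm, and let $A$ be the image of its dual unit ball under $U^*$. Then $\sup_{a\in A}\xi^\top a=\|U\xi\|_q$. Take $M$ from Lemma 3 and put $Z=U(M^\perp)$, so that $\dim Z\le n$. A functional vanishes on $Z$ exactly when its image under $U^*$ lies in $M$. By duality,
$$\inf_{z\in Z}\|Uy-z\|_q=\sup_{a\in A\cap M}a^\top y\lesssim\kappa S/\sqrt n.$$
The space $V_0+Z$, together with (2) for $f-P_Jf$, gives (3). ∎

### B. Lower Bound for Arbitrary Features

The sum over scales in (3) is also an obstruction. We prove this for the projected neurons $P_i\mathcal N_m$. This suffices because (F1) gives
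$$\mathrm K_n(P_i\mathcal N_m)_q\lesssim\mathrm K_n(\mathcal N_m)_q.\tag{4}$$

**Proposition 5 (Slab test).** *There are an integer $s\ge1$ and a constant $c>0$ with the following property. If $i\ge0$, $J\ge i+s$, and*
$$\mathrm K_n(P_{J+s}\mathcal N_m)_q<\epsilon\le c\,\delta_J^{m+1/q},$$
*then*
$$\sum_{j=i+s}^J\delta_j^\gamma\lesssim\sqrt n\,\big(\epsilon+\delta_i^{m+1/2}\big).\tag{5}$$

*Proof.* Choose a space of dimension at most $n$, and elements $z_h$ of it, with $\|z_h-P_{J+s}\sigma_h\|_q<\epsilon$ for all $h\in\Theta$. The map $h\mapsto P_{J+s}\sigma_h$ is continuous on a compact set, so $h\mapsto z_h$ can be taken Borel with finitely many values.

Let $L_h=(I-P_i)z_h$. These functions span a space of dimension at most $n$, and
$$L_h=\sigma_h-P_i\sigma_h-(I-P_{J+s})\sigma_h+R_h,\tag{6}$$
where $R_h=(I-P_i)(z_h-P_{J+s}\sigma_h)$ satisfies $\|R_h\|_q\lesssim\epsilon$. Since $q\ge2$, (2) gives
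$$\|L_h\|_2\lesssim\epsilon+\delta_i^{m+1/2}.\tag{7}$$

The function $\sigma$ is not a polynomial on $(-1,1)$. Hence there is a smooth $\psi$, supported in $[-1,1]$, with
$$\int\psi(t)\sigma(t)\,dt=1,\qquad\int\psi(t)t^k\,dt=0\quad(0\le k\le m+d).$$
Let $\mu$ be the measure on $\Theta$ given by the uniform probability in $w$ and Lebesgue measure in $b$. For a family $F=(F_h)_{h\in\Theta}$, define
$$\Lambda_j(F)=\int_\Theta\int_{\mathcal X}\psi\Big(\frac{w^\top x-b}{\delta_j}\Big)F_h(x)\,dx\,d\mu(h).$$
For fixed $x$ and $w$, the support of the test function in $b$ lies inside $[-b_0,b_0]$.

We first bound $\Lambda_j(L)$ from below for $i+s\le j\le J$, taking the four terms of (6) in turn.

1. *The neuron.* Integrating in $b$ first shows that this term contributes exactly $\delta_j^{m+1}$.

2. *The coarse projection.* Fix $x$ and $w$. Integrating the kernel of $P_i$ over hyperplane sections of the part containing $x$ gives
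$$(P_i\sigma_h)(x)=\int\rho(t)\sigma(t-b)\,dt,\qquad|\rho|\lesssim\delta_i^{-1},$$
with $\rho$ compactly supported. As a function of $b$, this has an $m$th derivative with Lipschitz constant $O(\delta_i^{-1})$. By Taylor's theorem and the vanishing moments of $\psi$, its contribution is $O(\delta_j^{m+2}/\delta_i)=O(2^{-s}\delta_j^{m+1})$.

3. *The fine remainder.* By (2) with $p=1$, its contribution is $O(\delta_{J+s}^{m+1})=O(2^{-s}\delta_j^{m+1})$.

4. *The approximation error.* For fixed $h$, the test function is supported on a slab of volume $O(\delta_j)$. By Hölder's inequality, the contribution of $R$ is $O(\delta_j^{1-1/q}\epsilon)=O(c\,\delta_j^{m+1})$.

None of the implied constants depends on $s$ or $c$. Fixing $s$ large and $c$ small gives $\Lambda_j(L)\ge\frac12\delta_j^{m+1}$. Therefore
$$\sum_{j=i+s}^J\delta_j^{-(d+1)/2}\Lambda_j(L)\ge\frac12\sum_{j=i+s}^J\delta_j^\gamma.\tag{8}$$

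We now bound the left side of (8) from above. For $g\in L^2(\mathcal X)$, extended by zero, let
$$(Tg)(w,b)=\sum_{j=i+s}^J\delta_j^{-(d+1)/2}\int\psi\Big(\frac{w^\top x-b}{\delta_j}\Big)g(x)\,dx .$$
The Fourier transform of $Tg$ in $b$, at frequency $r$, equals
$$\hat g(rw)\sum_j\delta_j^{(1-d)/2}\hat\psi(-\delta_jr).$$
Smoothness and the vanishing moments give $|\hat\psi(t)|\lesssim\min\{|t|^d,|t|^{-1}\}$. The modulus of the last sum is thus at most a constant times
$$|r|^{(d-1)/2}\sum_{j\in\mathbb Z}\min\{|\delta_jr|,|\delta_jr|^{-1}\}^{(d+1)/2}\lesssim|r|^{(d-1)/2}.$$
By Plancherel's theorem and polar coordinates,
$$\|Tg\|_{L^2(\mu)}^2\lesssim\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\hat g(rw)|^2|r|^{d-1}\,dr\,dw\lesssim\|g\|_2^2.$$
This bound does not depend on the number of scales.

Write $L_h=\sum_ka_k(h)g_k$ with at most $n$ orthonormal functions $g_k$. The left side of (8) equals
$$\sum_k\langle Tg_k,a_k\rangle_{L^2(\mu)}\lesssim\sum_k\|a_k\|_{L^2(\mu)}\le\sqrt n\,\Big(\int_\Theta\|L_h\|_2^2\,d\mu\Big)^{1/2}.$$
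Combining this with (7) and (8) proves (5). ∎

**Corollary 1 (Single scale).** *There is a constant $C_0$ such that, whenever $\delta_J^{-d}\ge C_0n$,*
$$\mathrm K_n(P_{J+s}\mathcal N_m)_q\gtrsim\min\{\delta_J^{m+1/q},\ \delta_J^\gamma n^{-1/2}\}.\tag{9}$$

*Proof.* Take $C_0\ge2^{ds}$, so that $J\ge s$. We may assume that the width is below $c\delta_J^{m+1/q}$. Apply (5) with $i=J-s$. We have $\sqrt n\,\delta_i^{m+1/2}\lesssim C_0^{-1/2}\delta_J^\gamma$, so this term is absorbed by the left side when $C_0$ is large. Now let $\epsilon$ decrease to the width. ∎

### C. Optimal Rates

The two sets of bounds combine into the main result.

**Theorem 1 (Kolmogorov widths).** *Let $\mathcal F$ be one of $\mathcal N_m$, $\mathcal B_m$, $\mathcal C$, or $\mathcal D$. Let $d\ge1$ and $2\le q\le\infty$, with $(m,q)\ne(0,\infty)$. Define*
$$\varphi(n)=\begin{cases}n^{-\frac{2m+1}{2d}}&\text{if }d<2m+1\text{ or }q=2,\\[2pt] n^{-1/2}\log n&\text{if }d=2m+1\text{ and }q>2,\\[2pt] n^{-\frac{m+1/q}{d-1+2/q}}&\text{if }d>2m+1\text{ and }q>2.\end{cases}$$
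*If $q<\infty$ or $d<2m+1$, then, as $n\to\infty$,*
$$\mathrm K_n(\mathcal F)_q\asymp\varphi(n).$$
*If $q=\infty$ and $d\ge2m+1$, then*
$$\varphi(n)\lesssim\mathrm K_n(\mathcal F)_\infty\lesssim\varphi(n/\log n).$$

*Proof.* We begin with the upper bounds. Each class has thin kinks by Propositions 1 and 2. For $q=2$, use $V_j$ and (2). For $d<2m+1$, use Proposition 3.

In the remaining cases, apply (3) with $\delta_J\asymp N^{-1/(d-1+2/q)}$, where $N=n$ for finite $q$ and $N=n/\log n$ for $q=\infty$. Then $J\asymp\log n$ and
$$\kappa n^{-1/2}\delta_J^\gamma\asymp N^{-1/2}\delta_J^\gamma\asymp\delta_J^{m+1/q}.$$
The sum in (3) is $O(\delta_J^\gamma)$ if $d>2m+1$, and equals $J$ if $d=2m+1$. In both cases (3) is $O(\varphi(N))$.

For the lower bounds, note that $\mathcal N_m\subseteq\mathcal B_m$, $\mathcal N_1\subseteq\mathcal C$, and $d^{-1/2}\mathcal N_1\subseteq\mathcal D$. It therefore suffices to treat $\mathcal N_m$. We use (4) and (9), with $\delta_J$ a sufficiently small constant multiple of the scale named below.

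- For $\delta_J\asymp n^{-1/d}$, the minimum in (9) has order $\delta_J^{m+1/2}$. This gives the first case of $\varphi$.
- For $d>2m+1$ and $\delta_J\asymp n^{-1/(d-1+2/q)}$, both terms in (9) have order $\delta_J^{m+1/q}$. This choice is admissible because $d-1+2/q\le d$, and it gives the third case.

Finally, let $d=2m+1$ and $q>2$, so that $\gamma=0$. Fix $\alpha$ with $1/d<\alpha<1/(2m+2/q)$, and choose $\delta_i\asymp n^{-1/d}$ and $\delta_J\asymp n^{-\alpha}$. By (4) and the upper bound already proved, $\mathrm K_n(P_{J+s}\mathcal N_m)_q=o(\delta_J^{m+1/q})$. Proposition 5 therefore applies for large $n$.

The left side of (5) is $J-i-s+1\asymp\log n$, while $\sqrt n\,\delta_i^{m+1/2}\asymp1$. Letting $\epsilon$ decrease to the width and using (4), we obtain
$$\log n\lesssim\sqrt n\,\mathrm K_n(\mathcal N_m)_q+1,$$
which gives the second case. ∎

For the ordinary ReLU, the critical dimension is three. Above it, the rate worsens strictly as $q$ grows. In every dimension, single neurons already have the same exponent as all convex Lipschitz functions.

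## VI. Applications

### A. Convex Functions and Convex Bodies

Let $\mathcal H$ be the class of support functions, on $\mathbb S^d$, of the nonempty compact convex subsets of the unit ball of $\mathbb R^{d+1}$. The uniform distance between two support functions is the Hausdorff distance between the sets.

**Corollary 2 (Approximate rank).** *Let $\mathcal F$ be one of $\mathcal N_1$, $\mathcal B_1$, $\mathcal C$, $\mathcal D$, or $\mathcal H$. As $\epsilon\to0$, the quantity $\operatorname{rank}_\epsilon(\mathcal F)$ satisfies the following bounds, up to constant factors.*

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d\le2$ | $\epsilon^{-2d/3}$ | $\epsilon^{-2d/3}$ |
| $d=3$ | $\epsilon^{-2}\log^2(1/\epsilon)$ | $\epsilon^{-2}\log^3(1/\epsilon)$ |
| $d\ge4$ | $\epsilon^{-(d-1)}$ | $\epsilon^{-(d-1)}\log(1/\epsilon)$ |

*Proof.* For the first four classes, invert Theorem 1 with $m=1$ and $q=\infty$.

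For $\mathcal H$, homogeneity lets us replace $\mathbb S^d$ by the boundary of $[-1,1]^{d+1}$, which changes errors by a factor of at most $\sqrt{d+1}$. This boundary is a union of finitely many unit $d$-cubes, and on each of them a support function is convex and $1$-Lipschitz. This gives the upper bounds. For the lower bounds, the segment from $0$ to $(w,-b)/\sqrt{1+b_0^2}$ has support function $\sigma_h(x)/\sqrt{1+b_0^2}$ at the point $(x,1)$. ∎

The case $d=1$ is also contained in the classical theory of Sobolev widths [8].

As an example, take one-layer ReLU networks with $d=10$. Error $\epsilon$ requires order $\epsilon^{-20/3}$ fixed features in $L^2$, order $\epsilon^{-38/5}$ in $L^4$, and $\tilde\Theta(\epsilon^{-9})$ in $L^\infty$. With neurons adapted to the target, $O(\epsilon^{-20/13})$ suffice in all three norms [4].

### B. Recovery from Linear Measurements

**Theorem 2 (Gelfand widths).** *Let $d\ge2$, $2\le q\le\infty$, and $(m,q)\neq(0,\infty)$. Put*
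$$\beta=\min\Big\{\frac{2m+1}{2d}+\frac1q,\ \frac{m+d/q}{d-1}\Big\}.$$
*Then, as $n\to\infty$,*
$$n^{-\beta}\lesssim\mathrm G_n(\mathcal B_m)_q\lesssim n^{-\beta}(\log n)^{\beta+3/2}.$$

*Proof.* Suppose that $\|f\|_q\le\eta$ for all $f\in\mathcal B_m$ in the common kernel of $\lambda_1,\dots,\lambda_n$. Let $y_\nu(f)$ be the coefficients of $P_{J+s}f$. By (F1)–(F3), $|y_\nu(f)|\lesssim\delta_J^{-d/q}\eta$ for these $f$.

Apply the Hahn–Banach theorem with the gauge of $\mathcal B_m$. It extends the restriction of $y_\nu$ to the kernel to a functional $\tilde y_\nu$ obeying the same bound on all of $\mathcal B_m$. Each $y_\nu-\tilde y_\nu$ vanishes on the kernel, so it is a combination of the $\lambda_i$. The functions with coefficients $(y_\nu-\tilde y_\nu)(f)$ therefore lie in a space of dimension at most $n$, and
$$\mathrm K_n(P_{J+s}\mathcal N_m)_\infty\lesssim\delta_J^{-d/q}\eta.$$
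Corollary 1, in the uniform norm, gives $\eta\gtrsim\delta_J^{d/q}\min\{\delta_J^m,\delta_J^\gamma n^{-1/2}\}$ whenever $\delta_J^{-d}\ge C_0n$. The choices $\delta_J\asymp n^{-1/d}$ and $\delta_J\asymp n^{-1/(d-1)}$ yield the two exponents in $\beta$. This proves the lower bound.

For the upper bound, choose $\delta_i\asymp n^{-1/d}$, and choose $J>i$ with $J=O(\log n)$ and $\delta_J^{m+1/q}\le n^{-\beta}$. The map $h\mapsto\sigma_h$ is $\frac12$-Hölder into $L^2$. Hence $D_j\mathcal N_m$ has an $L^2$-net of radius $\delta_j^{m+(d+1)/2}$ with $2^{O(j)}$ points. These points have norm $O(\delta_j^{m+1/2})$ and lie in a space of dimension $O(\delta_j^{-d})$. For $A=D_j\mathcal B_m$, the Gaussian expectation in Lemma 3 is thus $O(\delta_j^{m+1/2}\sqrt j)$.

Measure the coefficients of $P_if$ and, for each $i<j\le J$, the at most $n$ functionals of $D_jf$ supplied by Lemma 3. If all these $O(n\log n)$ measurements vanish on $f\in\mathcal B_m$, then $P_if=0$ and
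$$\|D_jf\|_2\lesssim\delta_j^{m+1/2}\sqrt{J/n}\qquad(i<j\le J).$$
There are two ranges of scales.

- If $\delta_j\ge n^{-1/(d-1)}$, then (F3) gives $\|D_jf\|_q\lesssim\delta_j^{\gamma+d/q}\sqrt{J/n}$. This is monotone in $\delta_j$, and it is $O(n^{-\beta}\sqrt J)$ at both ends of the range.
- If $\delta_j<n^{-1/(d-1)}$, then interpolation with $\|D_jf\|_\infty\lesssim\delta_j^m$ gives $\|D_jf\|_q\lesssim\delta_j^{m+1/q}(J/n)^{1/q}\lesssim n^{-\beta}\sqrt J$.

Summing over $j$ and applying (2) to $f-P_Jf$ gives $\|f\|_q\lesssim n^{-\beta}\log^{3/2}n$. Replacing $n$ by a small multiple of $n/\log n$ finishes the proof. ∎

Every deterministic recovery method that uses $n$ linear measurements, even adaptively, has worst-case error at least $\mathrm G_n$. Indeed, it cannot distinguish $f$ from $-f$ when both are annihilated by the measurements it makes on the zero function. For ReLU networks with $d\ge3$, uniform recovery therefore needs $\Omega(\epsilon^{1-d})$ measurements, although $O(\epsilon^{-2})$ suffice in $L^2$. Uniform recovery was known to be hard from point samples [15]. Theorem 2 shows that other linear measurements do not remove the difficulty.

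## VII. Conclusions

A neuron causes error only on the parts that it cuts. From this observation we obtained the exact order of the Kolmogorov widths of ReLU networks and convex functions for $2\le q<\infty$, and the exponents of their approximate ranks. We also obtained the exponents of the Gelfand widths of one-layer networks.

Some gaps remain. In the uniform norm with $d\ge2m+1$, our bounds on the number of features differ by one logarithmic factor, and Theorem 2 is sharp only up to logarithms. We do not treat $q<2$. The feature spaces come from probabilistic existence results, and the constants depend on the dimension.
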